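# A Short Proof of the Light-Traffic Asymptotic Optimality of Whittle's Index for Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted deadline scheduling model of Yu, Xu, and Tong is revisited. Jobs with bounded workloads and lead times share $M$ processors, and the processing cost is a finite Markov chain. A short proof is given of their main theorem: for a fixed initial state, and Poisson arrivals with mean $\mu<M/e$ per maximum lead time, Whittle's index policy is within $O(\mu e^{-\mu}/\sqrt M)$ of optimal. Indexability is read off from a recursion for the advantage of serving a job. The gap-to-optimality is then bounded by summing Bellman residuals. No coupling of schedules, monotonicity of the index in the workload, or convexity of the penalty is needed.

**Index Terms.** Stochastic deadline scheduling; restless multi-armed bandits; Whittle's index; asymptotic optimality.

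## I. Introduction

In stochastic deadline scheduling, a service center receives a random stream of jobs, each asking for some amount of work by some date. Processors are limited, the cost of running them fluctuates, and work left undone is penalized. A charging station for electric vehicles is the standard example.

The associated dynamic program has a state space that is exponential in the size of the queue. Whittle's index policy [1] avoids this by scoring each job separately and serving those with the highest scores. Yu, Xu, and Tong [2] proved that this policy is well defined for deadline scheduling and asymptotically optimal in light traffic. In this paper we give a simpler proof of their theorem, including the indexability on which it rests.

### A. Summary of Results

We work in the model of [2], with discounting, a finite cost chain, and bounded workloads and lead times. The proof has three steps.

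First, serving a job with $B$ units of work left leads to the same future as idling a job with $B-1$ units left. This gives a closed recursion for the advantage of serving over idling. The recursion is monotone, so indexability follows at once (Theorem 1).

Second, the index has the same sign as the advantage at zero subsidy. The index policy therefore departs from the single-arm Bellman equation only on jobs that it wants to serve and has no processor for. A telescoping sum charges at most a constant for each such job in each slot (Lemma 2).

Third, for Poisson arrivals, another telescoping sum bounds the expected number of such jobs. For a fixed initial state this gives [2, Theorem 3], with an explicit constant and uniformly in the queue size $N$ (Theorem 3).

The complete proof consists of Appendices A, C, and D. It compares with the original as follows.

| Step in [2] | Replacement |
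|---|---|
| Case analysis of piecewise linear value differences (App. A) | The recursion (5) |
| Optimality of the index policy when $M=N$ (App. C) | Not needed |
| Coupling of two schedules and counting of their disagreements (App. D) | The identity (11) |
| Joint induction for concavity of the value and monotonicity of the index in $B$ (App. D) | Not needed |
| Limit law of the admitted traffic as $N\to\infty$ (App. E) | Not needed |
| A cited Poisson tail inequality (App. F) | The sum (12) |

The recursion also gives a short derivation of the closed-form index of [2], for a constant cost at most one and a nonnegative convex penalty (Theorem 2).

### B. Related Work

The model, its indexability, the closed-form index, and the light-traffic theorem are due to Yu, Xu, and Tong [2]; see also [3]. We keep their idea of comparing with the system that has no capacity limit and controlling the difference through recent arrivals. We know of no proof of the light-traffic theorem other than theirs.

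Graczová and Jacko [4] had earlier established indexability for a related model without arrivals, using partial conservation laws. Nakhleh et al. [5] call an arm *strongly indexable* if the advantage of activation is strictly decreasing in the subsidy. They prove this for deadline scheduling with constant cost, by comparing action sequences and using the known monotonicity of the index in the workload. Theorem 1 gives the same property directly for Markov costs. The recent treatment of Sharma and Meshram [6] relies on the indexability argument of [2].

The telescoping identity that we use is standard, and is often called the performance difference lemma [7]. Single-arm Bellman residuals appear as reduced costs in the work of Bertsimas and Niño-Mora [8]. Brown and Smith [9] bound the loss of Lagrangian index policies through the amount by which a relaxed policy misses the budget, and Brown and Zhang [10] treat arms that share an exogenous Markov signal. Lemma 2 is an argument of this kind with multiplier zero. The sum (12) is the classical computation behind the mean deviation of the Poisson law. Our contribution is the recursion (5), together with the observation that the sign information it provides is all that these standard tools require.

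The results of Weber and Weiss [11] and of Gast, Gaujal, and Yan [12] concern a different regime, with average reward and a fixed fraction of active arms. They are not used here.

## II. Problem Formulation

This section recalls the model of [2]. We write $u^+=\max(u,0)$.

### A. Model Assumptions

- **A1.** Time is discrete. There are $M\ge1$ processors and $N$ queue positions. A job can receive one unit of work per slot, and preemption is free.
- **A2.** The cost $c[t]$ is a finite Markov chain with transition matrix $P$. It is independent of the arrivals and unaffected by the actions. A unit of work done at cost $c$ earns $r(c)=1-c$.
- **A3.** A job that leaves with $B$ units undone incurs a penalty $F(B)$, where $F(0)=0$. We put $\Delta F(B)=F(B)-F(B-1)$.
- **A4.** A job has an integer lead time $1\le T\le\bar T$ and an integer workload $0\le B\le\bar B$. An empty position has $(T,B)=(0,0)$. An available position draws its next pair $(T,B)$ from a law $Q$, independently of the past and of the other positions.

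The cost chain, $F$, $\bar T$, $\bar B$, and the discount factor $\beta\in(0,1)$ are fixed throughout. The law $Q$ may vary with $N$ and $M$. Convexity of $F$, which is assumed in [2], is needed only in Theorem 2.

### B. The Constrained MDP

Position $i$ has state $X_i[t]=(T_i[t],B_i[t],c[t])$. It is either active, $a_i[t]=1$, or passive, $a_i[t]=0$. Under action $a$, the pair $(T,B)$ moves to $(T-1,(B-a)^+)$ if $T\ge2$, and is redrawn from $Q$ if $T\le1$. The reward is

$$
R_a(T,B,c)=\begin{cases}a\,r(c)-\mathbf 1(T=1)\,F(B-a),&B\ge1,\\ 0,&B=0.\end{cases}
$$

From an initial system state $s$, a nonanticipative policy $\pi$ earns

$$
G^N_\pi(s)=\mathbb E_\pi\sum_{t\ge0}\beta^t\sum_{i=1}^N R_{a_i[t]}(X_i[t]).\tag{1}
$$

The optimal value $G^N(s)$ is the supremum of (1) over policies that satisfy $\sum_i a_i[t]\le M$ for all $t$.

### C. The Restless Bandit Problem

Each position is regarded as an arm. Following [2], we add $M$ dummy arms that stay empty and earn nothing, and we activate exactly $M$ of the $N+M$ arms in every slot. Activating a dummy arm means leaving a processor idle.

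## III. Whittle's Index Policy

We first show that the index exists and then define the policy.

### A. Indexability

Consider a single arm that receives a subsidy $\nu\in\mathbb R$ in each passive slot. This is a finite discounted MDP, so its optimal value $V^\nu$ is bounded and satisfies the Bellman equation [13, Section 6.2]

$$
V^\nu=\max(H_0^\nu,H_1^\nu),\qquad H_a^\nu(x)=R_a(x)+(1-a)\nu+\beta\,\mathbb E[V^\nu(x')\mid x,a],\tag{2}
$$

where $x'$ is the next state. Define the *advantage* of activation by

$$D^\nu=H_1^\nu-H_0^\nu .$$

**Definition 1 (Indexability and index [1]).** An arm is *indexable* if its passive set $\{x:D^\nu(x)\le0\}$ grows monotonically from the empty set to the whole state space as $\nu$ runs from $-\infty$ to $\infty$. Its *Whittle index* is then $\nu^*(x)=\inf\{\nu:D^\nu(x)\le0\}$.

The advantage can be computed without reference to the value function.

**Lemma 1.** *For every $T$ and $c$,*

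$$D^\nu(T,0,c)=-\nu.\tag{3}$$

*For $B\ge1$,*

$$D^\nu(1,B,c)=r(c)+\Delta F(B)-\nu,\tag{4}$$

*and for $B\ge1$ and $1\le T<\bar T$,*

$$
\begin{aligned}
D^\nu(T+1,B,c)={}&r(c)-(1-\beta)\nu\\
&+\beta\sum_{c'}P_{c,c'}\Big[\min\{D^\nu(T,B,c'),0\}+\max\{D^\nu(T,B-1,c'),0\}-r(c')\Big].
\end{aligned}\tag{5}
$$

*In particular, $D^\nu$ does not depend on $Q$, $N$, or $M$.*

**Theorem 1 (Indexability).** *For each state $x$, the function $\nu\mapsto D^\nu(x)$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. Hence every arm is indexable, $\nu^*(x)$ is the unique zero of this function, and*

$$\operatorname{sign}\nu^*(x)=\operatorname{sign}D^0(x).\tag{6}$$

*Dummy arms and states with $B=0$ have index zero.*

Both statements are proved in Appendix A.

### B. The Index Policy

**Definition 2 (Whittle's index policy [1]).** In each slot, activate $M$ arms of largest index among the $N+M$ arms. Ties may be broken by any nonanticipative rule. The value of this policy is denoted by $G^N_{\rm W}(s)$.

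When the cost is constant, the recursion yields the formula of [2, Theorem 2]. The later sections do not depend on this formula.

**Theorem 2.** *Suppose that $c[t]\equiv c_0\le1$ and that $F$ is nonnegative and convex. Then*

$$
\nu^*(T,B,c_0)=\begin{cases}0,&B=0,\\ 1-c_0,&1\le B<T,\\ 1-c_0+\beta^{T-1}\Delta F(B-T+1),&1\le T\le B.\end{cases}
$$

The proof is in Appendix B. The condition $c_0\le1$ is not stated in [2], but it cannot be dropped. If $1<c_0<1+F(1)$, then (3)–(5) give $\nu^*(2,1,c_0)=(1-\beta)(1-c_0)$.

## IV. Performance of Whittle's Index Policy for Finitely Many Arms

Let $J[t]$ be the number of unfinished jobs in slot $t$, that is, the number of positions with $B_i[t]\ge1$. Put

$$C=\max_x D^0(x).$$

The maximum is over finitely many states. By Lemma 1, $C$ is nonnegative and does not depend on $Q$, $N$, or $M$.

**Lemma 2.** *For all $N$, $M$, $Q$, and $s$,*

$$
0\le G^N(s)-G^N_{\rm W}(s)\le C\sum_{t\ge0}\beta^t\,\mathbb E_{\rm W}\big[(J[t]-M)^+\big].\tag{7}
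$$

The proof is in Appendix C. This lemma takes the place of [2, Lemma 1]. That bound charges for every recently admitted job whenever there are more than $M$ of them, while (7) charges only for the excess over $M$. Since $J[t]\le N$, the optimality of the index policy for $M=N$ is a special case of (7).

## V. Asymptotic Performance of Whittle's Index Policy

As in [2], jobs are now offered by an external stream and routed uniformly to the $N$ positions. A job that cannot be admitted at its position is dropped. Let $I[t]$ be the number of jobs offered in the slots $t-\bar T+1,\dots,t$.

An initial state $s$ specifies a cost and finitely many jobs, with all other positions empty. The quantity studied in [2] is

$$
G(s)-G_{\rm W}(s):=\limsup_{N\to\infty}\big[G^N(s)-G^N_{\rm W}(s)\big].
$$

**Theorem 3.** *Assume A1–A4. Suppose that $I[t]$ is Poisson with mean $\mu$ for each $t\ge0$, and that $s$ contains $k$ unfinished jobs. The following bounds hold for every $N$ large enough to hold $s$, and therefore also for $G(s)-G_{\rm W}(s)$.*

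*1) If $\mu\le M/e$ and $M\ge2k$, then*

$$
G^N(s)-G^N_{\rm W}(s)\le\frac{Ce^k}{1-\beta}\cdot\frac{\mu e^{-\mu}}{\sqrt{2\pi M}}.\tag{8}
$$

*2) If $0<\rho<1$, $\mu\le\rho M$, and $M\ge k/(1-\rho)$, then*

$$
G^N(s)-G^N_{\rm W}(s)\le\frac{C\rho^{1-k}}{1-\beta}\sqrt{\frac M{2\pi}}\,\big(\rho e^{1-\rho}\big)^M.\tag{9}
$$

*In particular, for fixed $s$ and $\mu<M/e$,*

$$G(s)-G_{\rm W}(s)=O\!\left(\frac{\mu e^{-\mu}}{\sqrt M}\right),$$

*and this tends to zero as $M\to\infty$.*

The proof is in Appendix D. The last assertion is [2, Theorem 3]. Since $\rho e^{1-\rho}<1$, part 2 gives exponential decay for fixed $s$ at every fixed load $\rho<1$. This wider range is not stated in [2], although it could also be extracted from the estimates there.

The dependence on $s$ is left implicit in [2], where all jobs present are counted among the recent arrivals. That convention is covered too. If the initial jobs are those left by the arrivals in slots $-\bar T+1,\dots,0$, then $J[t]\le I[t]$, and the same proof gives (8) and (9) with $k=0$ for the gap averaged over $s$.

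Some restriction on $s$ is unavoidable, as $M$ copies of the example in [2, Proposition 1] show. Take $c\equiv1$, $F(B)=B^2$, $\beta=0.4$, and $\mu=0$. Start with $M$ jobs in state $(1,1)$ and $2M$ jobs in state $(2,2)$. The index policy serves the $(1,1)$ jobs first and pays $5\beta M=2M$. Serving half of the $(2,2)$ jobs in each of the two slots costs $(1+2\beta)M=1.8M$. The gap from this state is thus at least $0.2M$.

## VI. Conclusion

The light-traffic theorem of Yu, Xu, and Tong needs only one property of the index: its sign tells whether a job is worth serving when processors are plentiful. A monotone recursion establishes this property. The Bellman equation then bounds the gap-to-optimality by a constant times the expected discounted number of jobs in excess of capacity.

## Appendix A. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $B=0$ or $T=1$, the law of the next state does not depend on the action. The advantage is then the difference of the immediate subsidized rewards, which gives (3) and (4).

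Let $T,B\ge1$. Activating $(T,B,c)$ and idling $(T,B-1,c)$ give the same law for the next state. They also incur the same penalty, namely $F(B-1)$ if $T=1$ and none otherwise. Hence

$$H_1^\nu(T,B,c)-H_0^\nu(T,B-1,c)=r(c)-\nu .$$

By (2), $V^\nu=H_0^\nu+\max\{D^\nu,0\}$ and also $V^\nu=H_1^\nu-\min\{D^\nu,0\}$. Use the first form at $(T,B-1,c)$ and the second at $(T,B,c)$ to obtain

$$
\begin{aligned}
V^\nu(T,B-1,c)-V^\nu(T,B,c)={}&\nu-r(c)+\min\{D^\nu(T,B,c),0\}\\&+\max\{D^\nu(T,B-1,c),0\}.
\end{aligned}
$$

Substituting this into

$$
D^\nu(T+1,B,c)=r(c)-\nu+\beta\sum_{c'}P_{c,c'}\big[V^\nu(T,B-1,c')-V^\nu(T,B,c')\big]
$$

gives (5). Equations (3)–(5) determine $D^\nu$ and do not involve $Q$, $N$, or $M$. ∎

*Proof of Theorem 1.* We claim that $D^\nu(x)+(1-\beta)\nu$ is continuous and nonincreasing in $\nu$. This is clear in (3) and (4). If it holds at lead time $T$, then each $D^\nu(T,\cdot,\cdot)$ is itself continuous and nonincreasing, and so is the bracket in (5). The claim follows at lead time $T+1$.

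Since $\beta<1$, the function $D^\nu(x)$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. It therefore has a unique zero $\nu^*(x)$, and its sign is that of $\nu^*(x)-\nu$. The passive set is $\{x:\nu^*(x)\le\nu\}$, which proves indexability. Taking $\nu=0$ gives (6). For a dummy arm, as in (3), $D^\nu=-\nu$. ∎

## Appendix B. Proof of Theorem 2

Drop $c_0$ from the notation, and write $r=1-c_0\ge0$ and $\nu=r+y$. For $T,B\ge1$, let

$$
w(T,B)=\begin{cases}0,&B<T,\\ \beta^{T-1}\Delta F(B-T+1),&B\ge T.\end{cases}
$$

The assumptions on $F$ make $w$ nonnegative and nondecreasing in $B$. By Theorem 1, it suffices to show that

$$D^{r+y}(T,B)=w(T,B)-y\qquad\text{for }0\le y\le w(T,B).\tag{10}$$

For $T=1$ this is (4). Assume (10) at lead time $T$, and let $0\le y\le w(T+1,B)$. The recursion (5) reads

$$
D^{r+y}(T+1,B)=-(1-\beta)y+\beta\min\{D^{r+y}(T,B),0\}+\beta\max\{D^{r+y}(T,B-1),0\}.
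$$

If $B\le T$, then $y=0$. We have $D^r(T,B)=w(T,B)\ge0$, while $D^r(T,B-1)$ equals $-r\le0$ for $B=1$ and $0$ otherwise. The right side is therefore $0$, as required.

If $B>T$, then $y\le\beta w(T,B-1)\le w(T,B-1)\le w(T,B)$, so (10) applies to both terms. The minimum vanishes, and the right side equals

$$-(1-\beta)y+\beta\,[w(T,B-1)-y]=w(T+1,B)-y .\qquad∎$$

## Appendix C. Proof of Lemma 2

The lower bound holds because the index policy is feasible. For the upper bound, define the Bellman residual at zero subsidy,

$$\ell(x,a)=V^0(x)-H_a^0(x)=D^0(x)^+-aD^0(x)\ge0 .$$

Let $\mathcal F_t$ be the history up to and including the actions in slot $t$. Under any policy, the law of $X_i[t+1]$ given $\mathcal F_t$ is the single-arm transition law. So (2) gives

$$
R_{a_i[t]}(X_i[t])=V^0(X_i[t])-\beta\,\mathbb E\big[V^0(X_i[t+1])\mid\mathcal F_t\big]-\ell(X_i[t],a_i[t]).
$$

Multiply by $\beta^t$, take expectations, and sum over $t$ and $i$. Since $V^0$ is bounded, the sum telescopes to

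$$
G^N_\pi(s)=\sum_{i=1}^NV^0(X_i[0])-\mathbb E_\pi\sum_{t\ge0}\beta^t\sum_{i=1}^N\ell(X_i[t],a_i[t]).\tag{11}
$$

As $\ell\ge0$, it follows that $G^N(s)\le\sum_iV^0(X_i[0])$. Applying (11) to the index policy then gives

$$
G^N(s)-G^N_{\rm W}(s)\le\mathbb E_{\rm W}\sum_{t\ge0}\beta^t\sum_{i=1}^N\ell(X_i[t],a_i[t]).
$$

We bound the inner sum using (6).

- An arm with negative index ranks below all $M$ dummy arms. It is passive, so its residual is zero.
- An arm with index zero has residual zero under either action.
- An arm with positive index has residual zero if it is active, and at most $C$ if it is passive.

Arms with positive index hold unfinished jobs, so there are at most $J[t]$ of them. They rank above all other arms, so at most $(J[t]-M)^+$ of them are passive. The inner sum is thus at most $C(J[t]-M)^+$. ∎

## Appendix D. Proof of Theorem 3

A job stays for at most $\bar T$ slots. An unfinished job in slot $t$ is therefore either one of the $k$ initial ones or is counted in $I[t]$. Thus $J[t]\le k+I[t]$, whatever the value of $N$.

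Put $m=M-k$, and in part 1 take $\rho=1/e$. In both parts the hypotheses give $\mu\le\rho M\le m$. Let $p_j=e^{-\mu}\mu^j/j!$. Since $jp_j=\mu p_{j-1}$,

$$
\mathbb E\big[(I[t]-m)^+\big]\le\sum_{j>m}(j-\mu)p_j=\mu\sum_{j>m}(p_{j-1}-p_j)=\mu p_m.\tag{12}
$$

Lemma 2 now yields

$$
G^N(s)-G^N_{\rm W}(s)\le\frac C{1-\beta}\,\mu e^{-\mu}\,\frac{\mu^m}{m!}.\tag{13}
$$

From $M!\le M^k\,m!$ and Stirling's inequality $M!\ge\sqrt{2\pi M}\,(M/e)^M$ [14], we have

$$
\frac{(\rho M)^m}{m!}\le\rho^{M-k}\frac{M^M}{M!}\le\frac{\rho^{-k}(e\rho)^M}{\sqrt{2\pi M}}.\tag{14}
$$

For part 1, use $\mu^m\le(M/e)^m$ in (13) and apply (14) with $\rho=1/e$. This gives (8).

For part 2, the function $u\mapsto u^{m+1}e^{-u}$ is increasing on $[0,m+1]$, so we may replace $\mu$ by $\rho M$ throughout (13). Then (14) gives (9).

The last assertion follows from (8), since $k$ is fixed and $\mu e^{-\mu}\le1/e$. ∎

## References

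[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[2] Z. Yu, Y. Xu, and L. Tong, "Deadline scheduling as restless bandits," *IEEE Trans. Autom. Control*, vol. 63, no. 8, pp. 2343–2358, 2018. Numbering follows arXiv:1610.00399.

[3] Z. Yu, Y. Xu, and L. Tong, "Large-scale charging of electric vehicles: A multi-armed bandit approach," arXiv:1605.07578, 2016.

[4] D. Graczová and P. Jacko, "Generalized restless bandits and the knapsack problem for perishable inventories," *Oper. Res.*, vol. 62, no. 3, pp. 696–711, 2014.

[5] K. Nakhleh, S. Ganji, P.-C. Hsieh, I-H. Hou, and S. Shakkottai, "NeurWIN: Neural Whittle index network for restless bandits via deep RL," in *Proc. NeurIPS*, 2021. arXiv:2110.02128.

[6] S. Sharma and R. Meshram, "Outcome-fair restless multi-armed bandits for stochastic deadline scheduling," arXiv:2607.23772, 2026.

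[7] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[8] D. Bertsimas and J. Niño-Mora, "Restless bandits, linear programming relaxations, and a primal-dual index heuristic," *Oper. Res.*, vol. 48, no. 1, pp. 80–90, 2000.

[9] D. B. Brown and J. E. Smith, "Index policies and performance bounds for dynamic selection problems," *Manage. Sci.*, vol. 66, no. 7, pp. 3029–3050, 2020.

[10] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, vol. 70, no. 5, pp. 3015–3033, 2022.

[11] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, pp. 637–648, 1990.

[12] N. Gast, B. Gaujal, and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064, 2020.

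[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.

[14] H. Robbins, "A remark on Stirling's formula," *Amer. Math. Monthly*, vol. 62, no. 1, pp. 26–29, 1955.
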